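\documentclass[draftcls,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\tth}{\tilde{\bm{\theta}}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vz}{\mathbf{z}}

\newtheorem{assum}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{A Short Convergence Proof for Over-The-Air Federated Learning with Inexact Proximal Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In over-the-air federated learning, the server receives a noisy average of updates from a random subset of clients, each of which may solve its local problem only approximately. Shaban, Shah and Prasad state that their proximal scheme, RoCo-FL, approaches a neighborhood of stationarity at rate $\mathcal{O}(1/T)$ for non-convex losses with $(B,H)$-local gradient dissimilarity. Their argument tracks several auxiliary models and treats full and partial participation in separate stages. In this work, we give a short, self-contained proof. We measure all errors in one root-mean-square norm over rounds, clients and randomness. In this norm, the channel simply adds $4/(\hat K\sqrt{\tau})$ to the relative error of the local updates, where $\hat K$ is the number of participants and $\tau$ is the signal-to-noise ratio. One application of the descent inequality then gives the theorem. The proof does not use the local Lipschitz assumption and yields a larger descent coefficient. This gain matters, because the coefficient printed in the original supplement is always negative.
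\end{abstract}

\section{Introduction}
\noindent Over-the-air federated learning (OTA-FL) uses the wireless channel itself to add up the updates of the clients. The price is receiver noise in the global model. COTAF \cite{sery} limits this noise with a precoder that amplifies the updates as they shrink. A second difficulty is that clients differ in their data and computing power. FedProx \cite{li} addresses it by letting each client solve a proximal subproblem inexactly.

\noindent Shaban, Shah and Prasad \cite{ssp} combine the two mechanisms in RoCo-FL. Their main result \cite[Theorem~1]{ssp} bounds the average squared gradient by an $\mathcal{O}(1/T)$ transient plus a heterogeneity floor. Its proof adapts that of \cite{li}. It first obtains descent at the average of all local models. It then passes to the sampled, noisy average through a variance estimate and a local Lipschitz constant. The products of these estimates account for much of its length. Two steps are also informal: the local Lipschitz bound is applied to an unbounded Gaussian perturbation, and the precoding factors of consecutive rounds are identified.

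\noindent We know of no other proof of this theorem. Yuan and Li \cite{yuan} analyze FedProx by applying smoothness directly at the sampled iterate, as is standard for stochastic gradient descent (SGD) \cite{ghadimi}. They assume Lipschitz losses and have no channel. The later OTA-FL analysis in \cite{charge} assumes strong convexity. Ajalloeian and Stich \cite{ajalloeian} give a short analysis of SGD whose bias is bounded in terms of the current gradient. That condition does not cover RoCo-FL, which contains a feedback loop: the local error depends on the previous channel noise, whose power depends on the previous updates. Loops of this kind are the subject of the small-gain method \cite{zames}, used for optimization algorithms in \cite{nedic,hu}.

\noindent We borrow the residual decomposition and the use of strong convexity from \cite{li}, the direct descent step from \cite{ghadimi,yuan,ajalloeian}, and the idea of closing a loop in a sequence norm from \cite{zames,nedic}. What we add is the observation that, in a suitable norm, the precoder makes this loop a single scalar inequality. No result of these papers is needed in the proof.

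\subsection{Contributions}
\begin{itemize}
\item \textbf{A one-stage proof:} One lemma shows that the local updates are gradient steps up to a relative error that includes the channel. The descent inequality and Young's inequality do the rest. Client sampling costs one use of Jensen's inequality.
\item \textbf{The full theorem with simpler constants:} We retain non-convex losses, all $B,H\geq0$, partial participation and noise-dependent inexactness. Our constants satisfy $\alpha\geq\hat\alpha+1$ and $\beta\leq2\hat\beta$, where hats mark those of \cite{ssp}. Unlike the printed $\hat\alpha$, our $\alpha$ can be positive.
\end{itemize}
Table~\ref{tab:comparison} compares the two proofs. Section~\ref{sec:model} fixes the model, Section~\ref{sec:analysis} states the results, and Section~\ref{sec:conc} discusses their scope. The complete proof is in Section~\ref{app:proof} of the Appendix.

\begin{table}[htbp]
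\centering
\caption{Ingredients of the two proofs.}
\label{tab:comparison}
\footnotesize
\begin{tabular}{|l|l|l|}
\hline
& \textbf{Proof in \cite{ssp}} & \textbf{This proof}\\
\hline
Stages & Full, then partial participation & One\\
Auxiliary models & Exact local minimizers, all-client average & None\\
Client sampling & Variance bound, local Lipschitz constant & Jensen's inequality\\
Channel noise & Separate bound on the precoding factor & Identity \eqref{eq:noise}\\
Noise coefficients & Two expressions of seven terms each & $8B^2$ and $16$\\
\hline
\end{tabular}
\end{table}

\section{Problem Statement and Algorithm}
\label{sec:model}
\noindent We work in the model of \cite{ssp}. Client $k\in[K]$ has a loss $f_k:\mathbb{R}^d\to\mathbb{R}$ and a weight $q_k>0$, with $\sum_kq_k=1$. Writing $\Ex_k[\cdot]=\sum_kq_k(\cdot)$, the objective is $F=\Ex_k[f_k]$. Equal weights give the plain average. The identity $\nabla F=\Ex_k[\nabla f_k]$ also underlies the analysis in \cite{ssp}.

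\noindent Training starts from a fixed $\tth^0=\bth^0$. Given the global model $\tth^t$, let $\bth_k^{t+1}$ be the local model that client $k$ returns if selected, and let $\vu_k^t=\bth_k^{t+1}-\tth^t$. The local solver may be randomized. A sample $\mathcal{S}^{t+1}$ of $\hat K$ clients is drawn independently of the past and of these updates. As in the proofs of \cite{ssp,li}, it is unbiased:
\begin{equation}
\Ex\bigg[\frac{1}{|\mathcal{S}^{t+1}|}\sum_{k\in\mathcal{S}^{t+1}}c_k\bigg]=\Ex_k[c_k]
\quad\text{for all fixed }c_1,\dots,c_K.
\label{eq:unbiased}
\end{equation}
This covers uniformly random subsets for equal weights, and independent draws from $(q_k)$ for arbitrary weights.

\noindent The selected clients transmit $\sqrt{p^{t+1}}\,\vu_k^t$, where $p^{t+1}=P/\Ex\Ex_k\|\vu_k^t\|^2$ and $P$ is the transmit power. The channel adds independent noise $\tilde\vw^{t+1}\sim\mathcal{N}(0,\sigma^2\mathbf{I}_d)$, and the server decodes
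\begin{equation}
\tth^{t+1}=\tth^t+\vv^t+\vw^{t+1},\qquad
\vv^t=\frac1{\hat K}\sum_{k\in\mathcal{S}^{t+1}}\vu_k^t,\qquad
\vw^{t+1}=\frac{\tilde\vw^{t+1}}{\hat K\sqrt{p^{t+1}}}.
\label{eq:update}
\end{equation}
We set $\vw^0=0$, and $\vw^{t+1}=0$ if $\Ex\Ex_k\|\vu_k^t\|^2=0$. Let $\tau=P/(d\sigma^2)$ be the signal-to-noise ratio (SNR). The definition of $p^{t+1}$ gives
\begin{equation}
\Ex\|\vw^{t+1}\|^2=s^2\,\Ex\Ex_k\|\vu_k^t\|^2,\qquad s\triangleq\frac{1}{\hat K\sqrt\tau}.
\label{eq:noise}
\end{equation}

\subsection{Inexact Local Updates}
\noindent For $\lambda>0$, client $k$ approximately minimizes $h_k(\bth;\tth^t)=f_k(\bth)+\frac\lambda2\|\bth-\tth^t\|^2$.

\begin{definition}[First-order inexactness]
\label{def:inexact}
For $\gamma\in[0,1]$, the local solutions are $\gamma$-inexact if, for all $k$ and $t$,
\begin{equation}
\|\nabla h_k(\bth_k^{t+1};\tth^t)\|\leq\gamma\|\nabla f_k(\tth^t)\|+(\gamma L+\lambda)\|\vw^t\|,
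\label{eq:inexact}
\end{equation}
where $L$ is the smoothness constant of the losses.
\end{definition}

\noindent Accuracies $\gamma_k^t$ that vary across clients and rounds are covered by taking $\gamma$ to be their maximum. The last term is the channel term $\|\psi\|$ of \cite[Definition~1]{ssp}, with the value it is given in the proof there. Condition \eqref{eq:inexact} holds for solutions that are $\gamma$-inexact in the sense of \cite{li} around either $\tth^t$ or the noiseless aggregate $\bth^t=\tth^t-\vw^t$. Indeed, moving the center from $\bth^t$ to $\tth^t$ changes $\nabla h_k$ by $-\lambda\vw^t$, and changes $\nabla f_k$ at the center by at most $L\|\vw^t\|$.

\subsection{The Model in the Presence of Fading}
\label{sec:fading}
\noindent Under fading, the clients whose channel magnitude exceeds a threshold $\hat r>0$ invert their channels, and the others stay silent \cite{sery,ssp}. If $\mathcal{K}^{t+1}$ is the active set, then \eqref{eq:update} holds with $\vv^t$ the average over $\mathcal{K}^{t+1}$ and with $\vw^{t+1}=\tilde\vw^{t+1}/(\hat r|\mathcal{K}^{t+1}|\sqrt{p^{t+1}})$.

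\section{Convergence Analysis: $\gamma$-inexactness}
\label{sec:analysis}
\noindent Two assumptions on the losses suffice.

\begin{assum}[$(B,H)$-local gradient dissimilarity (LGD)]
\label{as:lgd}
There are $B,H\geq0$ such that $\Ex_k\|\nabla f_k(\bth)\|^2\leq B^2\|\nabla F(\bth)\|^2+H^2$ for every $\bth$.
\end{assum}

\begin{assum}[Smoothness]
\label{as:smooth}
Each $\nabla f_k$ is $L$-Lipschitz, and each $f_k+\frac{\bar L}2\|\cdot\|^2$ is convex, where $\bar L\geq0$ and $\bar\mu=\lambda-\bar L>0$.
\end{assum}

\noindent For twice differentiable losses, the convexity condition is the bound $\nabla^2f_k\succeq-\bar L\mathbf{I}$ used in \cite{ssp}. We abbreviate
\[
a=\frac{1+\gamma}{\bar\mu},\qquad \delta=\gamma+La,\qquad \kappa=\delta+4s.
\]
Fix a horizon $T\geq1$. For a family of random vectors $\vx=(\vx_k^t)$, define the $L^2$ norm
\[
\|\vx\|_T=\bigg(\frac1T\sum_{t=0}^{T-1}\Ex\Ex_k\|\vx_k^t\|^2\bigg)^{1/2}.
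\]
Let $\vg_k^t=\nabla f_k(\tth^t)$, and put
\[
G^2=\frac1T\sum_{t=0}^{T-1}\Ex\|\nabla F(\tth^t)\|^2,\qquad M^2=B^2G^2+H^2 .
\]
Jensen's inequality and Assumption~\ref{as:lgd} give $G\leq\|\vg\|_T\leq M$. The residual $\vz_k^t=\lambda\vu_k^t+\vg_k^t$ measures how far an update is from a gradient step of size $1/\lambda$. We bound it first.

\begin{lemma}
\label{lem:main}
Under Definition~\ref{def:inexact} and Assumptions~\ref{as:lgd}--\ref{as:smooth}, if $\kappa<1$, then $\|\vu\|_T\leq\frac43aM$ and $\|\vz\|_T\leq\kappa M$.
\end{lemma}

\subsection{Convergence under $(B,H)$ and $(B,0)$-LGD}
\noindent Let $\Delta=F(\bth^0)-\Ex F(\tth^T)$ and $\Delta_+=\max\{\Delta,0\}$. All results also hold with the noiseless aggregate $\bth^T$ in place of $\tth^T$. In either case, $\Delta_+\leq F(\bth^0)-\inf F$.

\begin{theorem}[Partial participation]
\label{thm:main}
Let Definition~\ref{def:inexact} and Assumptions~\ref{as:lgd}--\ref{as:smooth} hold, and set
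\begin{align*}
\alpha&=\rho_1-\frac{8B^2}{\hat K^2\tau}, &
\rho_1&=\frac{1-\delta B}{\lambda}-\frac1{2\lambda^2}-La^2B^2,\\
\beta&=\rho_2+\frac{16}{\hat K^2\tau}, &
\rho_2&=\delta^2+La^2.
\end{align*}
If $\alpha>0$, then
\begin{equation}
\frac1T\sum_{t=0}^{T-1}\Ex\|\nabla F(\tth^t)\|^2\leq\frac{\Delta_+}{\alpha T}+\frac{\beta H^2}{\alpha}.
\label{eq:main}
\end{equation}
If in addition $B\geq1$ or $\kappa<1$, then $\Delta_+$ can be replaced by $\Delta$.
\end{theorem}

\noindent The theorem of \cite{ssp} has the same form, with constants
\[
\hat\alpha=\hat\rho_1-\frac{\hat C_1}{\hat K^2\tau},\qquad
\hat\beta=\hat\rho_2+\frac{\hat C_2}{\hat K^2\tau}.
\]
Its appendix specifies only $\hat\rho_1\leq1/\lambda$. The formula in its supplement contains a summand $-1$, and so satisfies
\[
\hat\rho_1\leq\frac1\lambda-\frac1{2\lambda^2}-1\leq-\frac12 .
\]
Read literally, the hypothesis $\hat\alpha>0$ is therefore never met. We do not rely on this. The next statement recovers the theorem both as printed and with that summand deleted.

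\begin{corollary}[Theorem~1 of \cite{ssp}]
\label{cor:source}
Let $\hat C_1,\hat\rho_2,\hat C_2$ be as printed in \cite{ssp}. Let $\hat\rho_1$ be any number at most $\rho_1$, which includes the printed value and the printed value plus one. Under Definition~\ref{def:inexact} and Assumptions~\ref{as:lgd}--\ref{as:smooth}, $\hat\alpha>0$ implies
\[
G^2\leq\frac{\Delta_+}{\hat\alpha T}+\frac{2\hat\beta H^2}{\hat\alpha}
=\mathcal{O}\Big(\frac{\Delta}{\hat\alpha T}\Big)+\mathcal{O}\Big(\frac{\hat\beta H^2}{\hat\alpha}\Big).
\]
\end{corollary}

\noindent\textbf{System-level implication:} As $\lambda\to\infty$, we have $\lambda\rho_1\to1-\gamma B$. Hence, whenever $\gamma B<1$, Theorem~\ref{thm:main} applies for all large $\lambda$ once $\hat K^2\tau>8B^2/\rho_1$. For example, $L=\bar L=1$, $B=1.5$, $\gamma=0.1$, $\lambda=12$ and $\hat K=30$ give $\alpha>0.012$ at an SNR of $0$~dB. Participation enters only through $\hat K^2\tau$. In particular, the separate requirement $B<\sqrt{\hat K}$ of \cite[Remark~5]{li} does not arise.

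\begin{corollary}[Communication complexity and $(B,0)$-LGD]
\label{cor:rounds}
In the setting of Theorem~\ref{thm:main}, let $\epsilon>\beta H^2/\alpha$. Then $G^2\leq\epsilon$ whenever $T\geq\Delta_+/(\alpha\epsilon-\beta H^2)$. If $H=0$, then $G^2\leq\Delta/(\alpha T)$.
\end{corollary}

\noindent\textbf{Fading as partial participation:} The threshold rule changes only the effective SNR.

\begin{corollary}[Fading]
\label{cor:fading}
In the model of Section~\ref{sec:fading}, suppose that each active set is independent of the past and of the updates, satisfies \eqref{eq:unbiased}, and has at least $\hat K$ members. Then Theorem~\ref{thm:main} holds with $\hat r^2\tau$ in place of $\tau$.
\end{corollary}

\section{Conclusions}
\label{sec:conc}
\noindent The precoder of RoCo-FL makes the noise power a fixed multiple of the update power. After averaging over rounds, the channel therefore acts as additional local inexactness. This reduces the main theorem of \cite{ssp} to one lemma and one descent inequality, and gives a descent condition that can be satisfied.

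\noindent\textbf{Limitations and Future Directions.} Like the original, the proof needs unbiased participation, so clients with systematically weaker channels call for a different analysis. We take \eqref{eq:inexact} as a hypothesis and do not verify it for a particular stochastic solver. The result of \cite{ssp} on zeroth-order inexactness is a separate statement, which we have not addressed.

\section{Appendix}
\subsection{Proof under the $(B,H)$-LGD Assumption}
\label{app:proof}
\noindent We may assume $\bar L\leq L$. Indeed, smoothness makes $f_k+\frac L2\|\cdot\|^2$ convex, and lowering $\bar L$ can only increase $\alpha$ and decrease $a$, $\kappa$ and $\beta$.

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Let $\ve_k^t=\nabla h_k(\bth_k^{t+1};\tth^t)=\nabla f_k(\bth_k^{t+1})+\lambda\vu_k^t$. The function $h_k(\cdot\,;\tth^t)$ is $\bar\mu$-strongly convex and has gradient $\vg_k^t$ at $\tth^t$. This fact and the smoothness of $f_k$ give, respectively,
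\begin{equation}
\bar\mu\|\vu_k^t\|\leq\|\ve_k^t-\vg_k^t\|,\qquad
\|\vz_k^t-\ve_k^t\|\leq L\|\vu_k^t\|.
\label{eq:pointwise}
\end{equation}
Since the gradients grow at most linearly, induction on $t$ using \eqref{eq:update}--\eqref{eq:pointwise} shows that all these vectors have finite second moments.

Put $N=M+\|\ve\|_T$. By \eqref{eq:pointwise} and the triangle inequality,
\begin{equation}
\|\vu\|_T\leq N/\bar\mu,\qquad M+\|\vz\|_T\leq(1+L/\bar\mu)N.
\label{eq:viaN}
\end{equation}
Summing \eqref{eq:noise} over rounds and using $\vw^0=0$ gives $\|\vw\|_T\leq s\|\vu\|_T$. Hence \eqref{eq:inexact} closes the loop:
\[
N\leq(1+\gamma)M+bsN,\qquad
b\triangleq\frac{\gamma L+\lambda}{\bar\mu}=1+\frac{\gamma L+\bar L}{\bar\mu}\leq1+\delta .
\]
Because $\delta+4s=\kappa<1$, we have $bs\leq(1+\delta)(1-\delta)/4\leq1/4$. Thus $N\leq(1+\gamma)M/(1-bs)$, and \eqref{eq:viaN} becomes
\[
\|\vu\|_T\leq\frac{aM}{1-bs}\leq\frac43aM,\qquad
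M+\|\vz\|_T\leq\frac{1+\delta}{1-bs}\,M\leq(1+\kappa)M.
\]
The last step holds because $b(1+\kappa)\leq4$, so that $(1-bs)(1+\kappa)\geq1+\kappa-4s=1+\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first show that
\begin{equation}
\frac{G^2}{\lambda}\leq\frac{\Delta_+}{T}+\frac{\kappa GM}{\lambda}+La^2M^2.
\label{eq:key}
\end{equation}
For $\kappa\geq1$ this follows from $G\leq M$, so let $\kappa<1$. The noise $\vw^{t+1}$ has mean zero given $\tth^t$ and $\vv^t$. Given the past and the updates, \eqref{eq:unbiased} and Jensen's inequality show that $\vv^t$ has mean $\Ex_k[\vu_k^t]$ and second moment at most $\Ex_k\|\vu_k^t\|^2$. The $L$-smoothness of $F$ and \eqref{eq:noise} therefore give
\begin{align*}
\Ex F(\tth^{t+1})-\Ex F(\tth^t)
&\leq\Ex\langle\nabla F(\tth^t),\vv^t+\vw^{t+1}\rangle+\frac L2\Ex\|\vv^t+\vw^{t+1}\|^2\\
&\leq\Ex\Ex_k\langle\nabla F(\tth^t),\vu_k^t\rangle+\frac{L(1+s^2)}2\Ex\Ex_k\|\vu_k^t\|^2 .
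\end{align*}
Omitting $\vw^T$ in the last round gives the same bound for $\bth^T$. Now substitute $\lambda\Ex_k[\vu_k^t]=\Ex_k[\vz_k^t]-\nabla F(\tth^t)$, average over $t$, and apply the Cauchy--Schwarz inequality:
\[
-\frac\Delta T\leq\frac{G\|\vz\|_T-G^2}{\lambda}+\frac{L(1+s^2)}2\|\vu\|_T^2 .
\]
Since $s\leq\frac14$ and $\frac12\cdot\frac{17}{16}\cdot\frac{16}{9}<1$, Lemma~\ref{lem:main} yields \eqref{eq:key}, even with $\Delta$ in place of $\Delta_+$.

It remains to bound the middle term of \eqref{eq:key}. Young's inequality gives
\[
\frac{\kappa GM}{\lambda}\leq\frac{\delta BG^2}{\lambda}+\frac{G^2}{2\lambda^2}+\frac12(\kappa M-\delta BG)^2 .
\]
Expanding the square and using $M\geq BG$ in the cross term, we obtain
\[
\frac12(\kappa M-\delta BG)^2\leq\frac{(\kappa-\delta)^2}{2}B^2G^2+\frac{\kappa^2}{2}H^2
\leq8s^2B^2G^2+(\delta^2+16s^2)H^2 .
\]
With these bounds, \eqref{eq:key} reads $\alpha G^2\leq\Delta_+/T+\beta H^2$, which is \eqref{eq:main}. Finally, $\frac1{2\lambda^2}+8s^2B^2\geq\frac{4sB}\lambda$ shows that $\alpha\leq(1-\kappa B)/\lambda$. So $\alpha>0$ and $B\geq1$ force $\kappa<1$, in which case $\Delta$ may replace $\Delta_+$.
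\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:rounds} and~\ref{cor:fading}]
The bound on $T$ is a rearrangement of \eqref{eq:main}. If $H=0$, Assumption~\ref{as:lgd} gives $\|\nabla F\|\leq B\|\nabla F\|$. Then either $B\geq1$, or $F$ is constant and $G=\Delta=0$. Under fading, the noise is still conditionally centered, and \eqref{eq:noise} holds as an upper bound with $s/\hat r$ in place of $s$. The proofs above use it only as an upper bound.
\end{proof}

\subsection{Auxiliary Terms of Corollary~\ref{cor:source}}
\noindent This subsection only compares constants. In our notation, the formulas printed in \cite{ssp} are
\begin{align*}
\hat\rho_1&=\rho_1-1-aB\Big(4L+\sqrt{2/\hat K}\Big)
-a^2B^2\Big(\frac L2+4L^2+2L\sqrt{2/\hat K}+\frac{2+8L}{\hat K}\Big),\\
\hat\rho_2&=\rho_2+a^2\Big(\frac{3L}2+3L^2+2\sqrt{2/\hat K}+\frac{2+8L}{\hat K}\Big).
\end{align*}
Let $X=L+1+b$ and $Y=1+b\sqrt{2/\hat K}$, where $b=(\gamma L+\lambda)/\bar\mu\geq1$. Then $X\geq2$ and $Y\geq1$. The printed $\hat C_1$ and $\hat C_2$ are each a sum of seven nonnegative terms. Keeping the last four gives
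\[
\hat C_1\geq B^2(X^2+XY+Y^2+1)\geq8B^2,\qquad
\hat C_2\geq X^2+XY+Y^2+1\geq8 .
\]
The printed constants therefore satisfy $\alpha\geq\hat\alpha+1$ and $\beta\leq2\hat\beta$. Moreover, $\alpha\geq\hat\alpha$ for every choice of $\hat\rho_1\leq\rho_1$. Corollary~\ref{cor:source} now follows from \eqref{eq:main} and $\Delta_+\leq|\Delta|$.\hfill$\square$

\noindent The positive part in \eqref{eq:main} cannot be dropped in general. Take $d=1$, $f_k(\theta)=\theta$, $B=\gamma=0$, $H=\lambda=1$, $L=\bar L=\frac12$ and $s=2$, so that $\alpha=\frac12$. The updates $u_k^t=|w^t|-1$ satisfy \eqref{eq:inexact}. By \eqref{eq:noise}, the Gaussian variable $w^t$ has variance $4$ at $t=1$, and this variance grows by a factor of at least $4(1-2/\pi)>1$ per round. Hence $\Delta/T=1-\frac1T\sum_{t<T}\Ex|w^t|\to-\infty$, while $G=1$.

\end{document}
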